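# A SHORT PROOF OF A CORRECTED REGULARIZATION THEOREM FOR MIXED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boland, Eberhard, Engineer, and Tsoukalas based their proximal point reading of the feasibility pump on a theorem about the local minima of a regularized mixed integer program. The theorem needs correction as printed. We give a short proof of a corrected version, for a continuous objective bounded below on the feasible set. If the penalty is coercive or the feasible set is bounded, a given point locally minimizes the regularization for all large weights exactly when it locally minimizes the program, and for all small weights exactly when it is optimal. The thresholds are independent of the point if the feasible set is bounded and the program is pure integer or has a convex objective. The main step is a single two-case inequality. Counterexamples show that each correction is needed.

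**Key words.** feasibility pump, proximal points, Moreau regularization, local minima, integer programming

**AMS subject classifications.** 90C10, 90C11, 90C26

## 1. Introduction

Finding even one feasible point of a mixed integer program (MIP) can be hard, and solvers depend on heuristics to supply one. The feasibility pump (FP) [8] alternates between rounding and projection onto the linear programming (LP) relaxation. The variant in [1] adds the objective to the projection step. A survey is given in [3].

The FP has been explained as a Frank–Wolfe method [6], as an alternating direction method [9], and, by Boland, Eberhard, Engineer, and Tsoukalas [4], as a discrete proximal point algorithm. The last explanation concerns the problem

$$\min\{g(x)\mid x\in F\},\qquad F:=\{x\in\mathbf R^n\mid Ax\ge b,\ x_{\mathcal I}\in\mathbf Z^m\},\tag{1.1}$$

where $g:\mathbf R^n\to\mathbf R$ is continuous, $A$ and $b$ are rational, and $m=|\mathcal I|$. For a penalty $\rho$ and a weight $r>0$, its regularization is

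$$\varphi_r(y):=\inf\{g(x)+r\rho(x-y)\mid x\in F\}.\tag{1.2}$$

The central structural result, [4, Theorem 3.8], identifies the local minima of $\varphi_r$ with the feasible points when $r$ is large, and with the optimal points when $r$ is small. It was given as an extension of a theorem of Daniilidis and Lemaréchal [5, Theorem 2.2] on pure integer programs with a Euclidean penalty. The penalties of [4] have since been used in mixed integer games [7].

In this paper we give a simpler proof. The printed statement is false in three respects, so we prove a corrected one, Theorem 3.3.

- With continuous variables, large weights recover the local minima of (1.1), which need not be all the feasible points.
- If $F$ is unbounded, the thresholds on $r$ may depend on the point.
- If $F$ is unbounded and $\rho$ is not coercive, a further condition is needed to ensure that a local minimum is feasible.

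The simplification lies in showing that a point *is* a local minimum of $\varphi_r$. The proof in [4] compares level sets at neighboring centers, using semicontinuity of $\varphi_r$ and estimates on the variation of $\rho$. For the squared norm, in the broader setting of prox-bounded functions on reflexive Banach spaces, Khanh, Khoa, Mordukhovich, and Phat [10, Theorem 3.5] use continuity of the envelope and convergent subsequences of proximal points. We need none of these tools. A competitor $x$ in (1.2) either has no better objective value or is far away, and in each case the required bound is immediate. Discarding distant competitors is a familiar way to localize an infimal convolution (see, for example, [2, Proposition 1]); here it settles the whole implication. For the opposite implication we keep the segment argument of [4, Lemma 3.5], which follows [5] and also appears in [10].

Section 2 fixes the assumptions and recalls the printed statement. Section 3 contains the entire proof, and section 4 the counterexamples. Sections 5 and 6 are supplements on linear objectives and on cycling.

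## 2. Proximal points and integer compatible penalties

Write $\|\cdot\|$ for the $l_1$ norm. We use the class of penalties defined in [4].

**Assumption.** The function $\rho:\mathbf R^n\to\mathbf R$ is an *integer compatible regularization function* (ICRF). That is, it is continuous and satisfies the following.

*Condition 1:* $\rho(0)=0$, and $\rho(u)>0$ for $u\ne0$.

*Condition 2:* $\rho(\gamma u)<\rho(u)$ for $u\neq0$ and $0<\gamma<1$.

*Condition 3:* For some $\bar K\in(0,+\infty]$ and some continuous, strictly increasing $s:\mathbf R_+\to\mathbf R_+$, the inequalities $\rho(u)\le K<\bar K$ imply $\|u\|\le s^{-1}(K)$.

From Condition 3 we use only that $\{u\mid\rho(u)\le K\}$ is bounded for $K<\bar K$. We call $\rho$ *coercive* when $\bar K=+\infty$.

We also assume throughout that $F\ne\emptyset$ and that $v:=\inf_F g>-\infty$. The lower bound is the hypothesis of [4, Lemma 3.5, part 3], on which the printed theorem rests. Thus $\varphi_r$ is finite, and taking $x=y$ in (1.2) shows that $\varphi_r\le g$ on $F$.

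Denote by

- $M_r$ the set of local minima of $\varphi_r$ on $\mathbf R^n$,
- $L$ the set of local minima of $g$ on $F$, and
- $V^*$ the set of optimal solutions of (1.1).

The *slice* of $y\in F$ is the convex set $\{x\in F\mid x_{\mathcal I}=y_{\mathcal I}\}$. Points in different slices are at distance at least $1$. For a pure integer program ($m=n$) the slices are single points, so $L=F$.

In this notation, [4, Theorem 3.8] makes three assertions.

**(A)** $M_r\subseteq F$ for all $r$ above some $\bar r$, with $\bar r=0$ if $\rho$ is coercive.

**(B)** $M_r=F$ for large $r$.

**(C)** If $\rho$ is coercive, and either $m=n$ or both $g$ and $\rho$ are convex, then $M_r=V^*$ for small $r$.

The arguments for (B) and (C) in [4] choose $r$ after fixing a point. We treat both this pointwise reading and the uniform one.

## 3. Local minima of regularizations

We begin with a necessary condition for membership of $M_r$.

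**Lemma 3.1.** *Let $y\in M_r$, and suppose that $F$ is bounded or that $\varphi_r(y)<v+r\bar K$. Then $y\in L$ and*

$$g(y)\le g(x)+r\rho(x-y)\quad\text{for all }x\in F.\tag{3.1}$$

*Proof.* The infimum in (1.2) may be taken over a compact set. Indeed, $F$ is closed, and if $\varphi_r(y)<v+rK$ with $K<\bar K$, then only points with $\rho(x-y)\le K$ matter. So the infimum is attained at some $\bar x\in F$. If $\bar x\ne y$, Condition 2 gives

$$\varphi_r\big(y+t(\bar x-y)\big)\le g(\bar x)+r\rho\big((1-t)(\bar x-y)\big)<\varphi_r(y)\quad\text{for }0<t<1,$$

contradicting $y\in M_r$. Hence $y=\bar x\in F$ and $\varphi_r(y)=g(y)$, which gives (3.1). For $z\in F$ near $y$ we have $g(z)\ge\varphi_r(z)\ge\varphi_r(y)=g(y)$, so $y\in L$. ∎

For $\delta>0$ put $\mu(\delta):=\min\{\rho(u)\mid\|u\|=\delta\}$. This is positive by Condition 1, and by Condition 2 we have $\rho(u)\ge\mu(\delta)$ whenever $\|u\|\ge\delta$. The following sufficient condition is the main step.

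**Lemma 3.2.** *Let $y\in F$ and $\delta>0$ be such that $g(x)\ge g(y)$ for all $x\in F$ with $\|x-y\|<2\delta$. Then $y\in M_r$ whenever $r\mu(\delta)\ge g(y)-v$.*

*Proof.* Let $\|z-y\|<\delta$ and $x\in F$. Either $g(x)\ge g(y)$, or else $\|x-y\|\ge2\delta$ and so $\|x-z\|>\delta$. Therefore

$$g(x)+r\rho(x-z)\ \ge\ \min\{g(y),\ v+r\mu(\delta)\}\ =\ g(y).$$

Taking the infimum over $x$ gives $\varphi_r(z)\ge g(y)\ge\varphi_r(y)$. ∎

**Theorem 3.3.** *Suppose $\rho$ is an ICRF and $g$ is continuous and bounded below on $F\neq\emptyset$.*

1. *Every $y\in M_r$ with $\varphi_r(y)<v+r\bar K$ lies in $L$. If $\rho$ is coercive or $F$ is bounded, then $M_r\subseteq L\subseteq F$ for every $r>0$.*
2. *Each $y\in L$ lies in $M_r$ for all sufficiently large $r$. When $m=n$, this applies to each $y\in F$.*
3. *$V^*\subseteq M_r$ for every $r>0$. If $\rho$ is coercive or $F$ is bounded, then each $y\notin V^*$ lies outside $M_r$ for all sufficiently small $r$.*
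4. *If $F$ is bounded, and either $m=n$ or $g$ is convex, then $M_r=L$ for all sufficiently large $r$, and $M_r=V^*$ for all sufficiently small $r$.*

*Proof.* Part 1 follows from Lemma 3.1. Part 2 follows from Lemma 3.2, and so does $V^*\subseteq M_r$, since $g(y)=v$ on $V^*$.

For the rest of part 3, let $y\notin V^*$. By part 1 we may assume $y\in F$. Choose $x\in F$ with $g(x)<g(y)$. Then (3.1) fails for all small $r$, so $y\notin M_r$.

In part 4, each $y\in L$ minimizes $g$ on its slice, because the slice is a point or $g$ is convex. Hence Lemma 3.2 applies with $\delta=\frac12$. Together with part 1, it gives $M_r=L$ once $r\mu(\frac12)\ge\max_Fg-v$.

Finally, let $D:=\max\{\rho(x-y)\mid x,y\in F\}$. Taking $x$ optimal in (3.1) gives $g\le v+rD$ on $M_r$. There are finitely many slices, so $g$ takes finitely many values on $L\supseteq M_r$. For small $r$, none of these values lies in $(v,v+rD]$. Thus $M_r\subseteq V^*$, and part 3 gives equality. ∎

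*Remark* 3.4. Parts 1, 2, and 3 correspond to (A), (B), and (C), and part 4 gives the uniform forms of (B) and (C). In some respects they go beyond [4]. Part 3 needs neither convexity nor $m=n$, and part 4 needs neither convexity nor coercivity of $\rho$.

For mixed problems, (B) also survives at the level of integer parts. If $F$ is bounded, every slice contains a minimizer of $g$ on that slice. By Lemma 3.2 with $\delta=\frac12$, every feasible integer assignment is then the integer part of a point of $M_r$ once $r\mu(\frac12)\ge\max_Fg-v$.

## 4. The need for the corrections

Each example below satisfies the assumptions of section 2. The first shows that $L$ cannot be replaced by $F$.

*Example* 4.1. Let $F=\{0,1\}\times[0,1]$ and $g(x)=x_2$. Then $L=V^*=\{(0,0),(1,0)\}$. By parts 1 and 3 of Theorem 3.3, $M_r$ is this two-point set for every ICRF and every $r$. So (B) fails under either reading. The proof in [4] estimates only competitors whose integer part differs from that of the given point.

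The next two examples show that part 4 needs boundedness, even for pure integer programs with $g$ and $\rho$ convex.

*Example* 4.2. Let $F=\mathbf Z$, $g(x)=x^2$, and $\rho=|\cdot|$. For $y\in M_r$, inequality (3.1) with $x=y-1$ gives $2y-1\le r$. Hence $M_r\ne F$ for every $r$.

*Example* 4.3. Let $F=\mathbf Z^2$, $g(x)=(x_1-\sqrt2\,x_2)^2$, and $\rho=\|\cdot\|$. Then $V^*=\{0\}$. Expanding the powers $(1-\sqrt2)^k$ shows that $g$ takes arbitrarily small positive values on $F$. By Lemma 3.2 with $\delta=\frac12$, every $y\in F$ with $g(y)\le r/2$ lies in $M_r$. Hence $M_r\ne V^*$ for every $r$.

The last example shows that (A) can fail for every weight, and that the strict inequality in part 1 cannot be relaxed.

*Example* 4.4. Let $F=\mathbf Z\times\{0\}$, $g=0$, and

$$\rho(u):=\frac{|u_1|+u_2^2}{1+|u_1|}=1+\frac{u_2^2-1}{1+|u_1|}.$$

Condition 1 is clear. Condition 2 holds because $\gamma/(1+\gamma|u_1|)$ and $\gamma^2/(1+\gamma|u_1|)$ are strictly increasing in $\gamma>0$. If $\rho(u)\le K<1$, then $|u_1|$ and $u_2^2$ are at most $\kappa:=K/(1-K)$. So Condition 3 holds with $\bar K=1$ and $s^{-1}(K)=\kappa+\sqrt\kappa$.

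For $|y_2|>1$, the second formula for $\rho$ gives $\varphi_r(y)=r=v+r\bar K$. All points of this open set are therefore infeasible local minima of $\varphi_r$, for every $r>0$.

## 5. Linear objectives

For a linear objective, the usual setting of the FP, uniform thresholds can be obtained without boundedness. We use the Minkowski–Weyl theorem [12]: a nonempty rational polyhedron is the sum of a polytope and a cone generated by finitely many integer vectors. The resulting decomposition of $F$ is the classical one associated with Meyer's theorem [11]. Write $F_{LP}:=\{x\mid Ax\ge b\}$.

**Proposition 5.1.** *Let $g(x)=c^Tx$ be bounded below on $F\ne\emptyset$, and let $\rho$ be a coercive ICRF. Then $M_r=V^*$ for all sufficiently small $r$. If $\rho$ is a norm, then also $M_r=L$ for all sufficiently large $r$.*

*Proof.* Write $F_{LP}=P+\operatorname{cone}\{w_1,\dots,w_k\}$, with $P$ a polytope and $w_j\in\mathbf Z^n$. Put

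$$Q:=F\cap\Big(P+\sum_j[0,1]w_j\Big),\qquad W:=\sum_j\mathbf Z_+w_j.$$

Then $Q$ is compact and $F+W\subseteq F$. Splitting the cone coefficients into integer and fractional parts shows that $F=Q+W$. Since $g$ is bounded below, $c^Tw_j\ge0$ for all $j$, so $v=g(q^*)$ for some $q^*\in Q$.

Take $r$ so small that $r\rho(-w_j)<c^Tw_j$ whenever $c^Tw_j>0$. Let $y\in M_r$, and write $y=q+w$ with $q\in Q$ and $w=\sum_jn_jw_j\in W$. If $n_j\ge1$, then (3.1) with $x=y-w_j$ forces $c^Tw_j=0$. Thus $c^Tw=0$, and (3.1) with $x=q^*+w$ yields

$$g(y)=g(q)\le v+r\max_{q'\in Q}\rho(q^*-q').$$

As $y\in L$, it minimizes $g$ on its slice. Translation by $w$ maps the slice of $q$ into that of $y$ and preserves $g$, so $q$ also minimizes $g$ on its slice. Since $Q$ meets finitely many slices, $g(q)$ lies in a finite set independent of $r$ and $y$. For small $r$ this forces $g(y)=v$. The inclusion $V^*\subseteq M_r$ is in Theorem 3.3.

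Now let $\rho$ be a norm and $r\mu(1)\ge2\|c\|_\infty$. Let $y\in L$ and $\|z-y\|<\frac12$. Any $x\in F$ with $g(x)<g(y)$ lies outside the slice of $y$. So $\|x-y\|\ge1$, and hence $\|x-y\|\le2\|x-z\|$. It follows that

$$g(y)-g(x)\le2\|c\|_\infty\|x-z\|\le r\rho(x-z).$$

Thus $\varphi_r(z)\ge g(y)\ge\varphi_r(y)$, so $L\subseteq M_r$. The reverse inclusion is in Theorem 3.3. ∎

## 6. Cycling in the FP

For completeness we record the link between local minima and the points at which the pump stalls. The argument condenses those of [4, Propositions 5.2, 5.3, and 5.5] and does not require the local minimum to be strict.

We measure distance in the integer coordinates only. For $y\in\mathbf Z^m$ put $\Delta(x,y):=\|x_{\mathcal I}-y\|$. Let $I(x):=\min_y\Delta(x,y)$, and let $\mathcal R(x)$ be the finite set of minimizers, the *roundings* of $x$. The projection step from $y$ minimizes $g+r\Delta(\cdot,y)$ over $F_{LP}$.

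**Proposition 6.1.** *If $x\in F_{LP}$ solves the projection step from every $y\in\mathcal R(x)$, then $x$ is a local minimum of $g+rI$ on $F_{LP}$. The converse holds if $g$ is convex.*

*Proof.* For $x'$ near $x$ we have $\mathcal R(x')\subseteq\mathcal R(x)$. So near $x$, the function $g+rI$ is the minimum of the finitely many functions $g+r\Delta(\cdot,y)$ with $y\in\mathcal R(x)$, and these agree at $x$. Hence $x$ locally minimizes $g+rI$ on $F_{LP}$ exactly when it locally minimizes each of them. Global minima are local, and for convex $g$ the local minima of these functions are global. ∎

## 7. Further directions

On unbounded feasible sets with a coercive penalty, (C) holds uniformly for linear objectives but can fail for convex quadratic ones. It would be useful to know which convex objectives admit a uniform threshold. The quadratic in Example 4.3 has an irrational coefficient, so convex quadratics with rational data are a natural first case.
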